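\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TT}{\mathcal T}
\newcommand{\VV}{\mathcal V}
\newcommand{\FF}{\mathcal F}
\newcommand{\WW}{\mathcal W}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\EB}{\mathbb E}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\mg}{\operatorname{mg}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf 1}

\title{Deterministic Query Complexity of Small Bipartisan Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tournament records the outcome of a comparison between every two of $n$ alternatives. Its \emph{bipartisan set} is the support of the unique equilibrium of the associated zero-sum game. Finding this set takes $\Omega(n^2)$ edge queries in general. If it has at most $k$ vertices, known randomized algorithms need only $n\cdot\mathrm{poly}(k,\log n)$ queries. We show that these algorithms cannot be derandomized, and we determine the deterministic exponent asymptotically in $k$. For every fixed $k$, we give a deterministic algorithm that makes $O(n^{2-1/k}\,\mathrm{polylog}\,n)$ queries, with no claim about its running time. For every fixed $k\ge27$, we prove that $\Omega(n^{2-1/j})$ deterministic queries are necessary, where $j=k-O(k^{2/3})$, even to find one vertex of the set. Already $k=3$ requires $\Omega(n^{3/2})$ queries, and $k$ of order $\log n$ requires $\Omega(n^2)$. Consequently, deciding whether the bipartisan set has at most about $\log_2n$ vertices has deterministic query complexity $\Theta(n^2)$ and zero-error randomized query complexity $O(n\log^3n)$. Up to logarithmic factors, this is the largest gap possible for any total Boolean function. The lower bounds carry over to zero-sum games whose unique equilibrium has small support. We also prove superlinear deterministic lower bounds for minimal covering sets of constant size.
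\end{abstract}

\section{Introduction}

Majority voting, sports leagues and head-to-head experiments all judge alternatives two at a time. The outcomes may contain cycles, so that no alternative beats all the others. Social choice theory has developed several ways to select the best alternatives in this situation~\cite{Laslier,BBH}.

Formally, a \emph{tournament} is an orientation of a complete graph, and a \emph{tournament solution} assigns a nonempty set of winners to every tournament. Three standard solutions form a chain: the top cycle contains the minimal covering set, which contains the bipartisan set. The last of these consists of the alternatives used in equilibrium when two parties each nominate an alternative and the party whose nominee wins the comparison wins the game.

\subsection{Motivation}

When comparisons are expensive, we would like to find the winners after inspecting few edges. Dey~\cite{Dey} and Maiti and Dey~\cite{MD} proved that the common solutions, including the bipartisan set, need $\Omega(n^2)$ queries in the worst case. They also showed that if the top cycle has at most $k$ vertices, then a deterministic algorithm finds these solutions with $O(nk\log n)$ queries. They asked which other structural properties reduce the query complexity, and they asked about the minimal covering set.

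The most natural property to try is that the solution itself is small. This is much weaker than having a small top cycle. For example, reversing the edge between the first and last vertices of a transitive tournament puts all $n$ vertices in the top cycle, while the minimal covering set has only three. For randomized algorithms, the weaker property is enough. Maiti, Boczar, Jamieson and Ratliff~\cite{MBJR} find the equilibria of a zero-sum game with support size $k$ using $O(nk^5\,\mathrm{polylog}\,n)$ queries. For $k=1$, randomness is unnecessary, since a Condorcet winner or a strict saddle point can be found deterministically with $O(n)$ queries~\cite{BRS,Bienstock}. We ask whether the same is true for larger $k$.

\subsection{Our Contribution}

We show that the answer is no, and that the deterministic query complexity of a bipartisan set of constant size $k$ has exponent $2-(1+o(1))/k$, where $o(1)$ refers to growing $k$. Our results are the following.

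\begin{itemize}
\item For every odd $k$ with $3\le k\le n/4$, any deterministic algorithm that finds one vertex of a bipartisan set of size at most $k$ makes $\Omega(n^{2-2/(k+1)})$ queries. The hidden constant is absolute [Theorem~\ref{thm:allk}].

\item For every fixed $k\ge27$, the lower bound holds in the form $\Omega(n^{2-1/j})$ with $j=k-O(k^{2/3})$ [Theorem~\ref{thm:fixedk}].

\item For every fixed $k$, a deterministic algorithm with $O(n^{2-1/k}\,\mathrm{polylog}\,n)$ queries either finds the bipartisan set or reports that it has more than $k$ vertices. The power of the logarithm depends on $k$ [Theorem~\ref{thm:upper}].

\item Let $k$ be the least odd integer that is at least $\log_2n$. Deciding whether the bipartisan set has at most $k$ vertices takes $\Theta(n^2)$ queries deterministically, but only $O(n\log^3n)$ expected queries with zero error [Corollary~\ref{cor:gap}].

\item For every fixed $k\ge3$, a minimal covering set of size at most $k$ can be found deterministically with $O(n^{2-1/k}\,\mathrm{polylog}\,n)$ queries. Finding one of its vertices requires $\Omega(n^{2-1/j})$ queries, where $j=2$ for $k=3$ and $j=\log_2k-O(\log\log k)$ in general [Theorems~\ref{thm:mclb} and~\ref{thm:mcub}].
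\end{itemize}

The exponents come from the following phenomenon. To rule out a proposed set of winners, an algorithm must exhibit a vertex that beats many of its members. An oracle can arrange that every vertex has at most $d$ known wins over the vertices that are still in contention. The known wins then cover at most $nd^j$ sets of size $j$, which is too few unless $d$ is of order $n^{1-1/j}$. For the upper bound, we construct a batch of queries that rules out many of the remaining proposals, whatever the answers are.

\subsection{Related Work}

Balasubramanian, Raman and Srinivasaragavan~\cite{BRS} determined the query complexity of finding a Condorcet winner. The systematic study of tournament solutions in this model is due to Dey~\cite{Dey} and Maiti and Dey~\cite{MD}, and Arora and Kumar~\cite{AK} consider quantum queries. For zero-sum games with small support, the randomized algorithm of~\cite{MBJR} was preceded by that of Auger et al.~\cite{Auger} for binary games with a unique equilibrium.

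The closest earlier lower bound is due to Grigoriadis and Khachiyan~\cite{GK}. They showed that an \emph{approximate} equilibrium of a matrix game can be found by sampling a nearly linear number of entries, whereas deterministic algorithms need $\Omega(n^2)$. Their lower bound does not restrict the size of the support. Another gap is known for finding a king of a tournament. That takes $\Theta(n)$ randomized queries~\cite{MPSS} and $\Omega(n^{4/3})$ deterministic ones~\cite{SSW,AFHN}; see~\cite{ILM} for recent work. Our oracle borrows from~\cite{SSW,AFHN} the idea of making heavily used vertices lose.

For total Boolean functions, the deterministic query complexity is at most the square of the zero-error randomized one (see~\cite{BdW}). Saks and Wigderson~\cite{SW} conjectured that the true gap is considerably smaller. Ambainis et al.~\cite{ABB} refuted this and attained the quadratic gap up to logarithmic factors, using a pointer function in the style of G\"o\"os, Pitassi and Watson~\cite{GPW}. Corollary~\ref{cor:gap} shows that the same gap occurs for a natural, isomorphism-invariant property of tournaments.

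Our upper bound uses three standard tools: passing to an almost uniform subfamily of a set of tuples (see~\cite{ANSTV}), choosing a partition that minimizes a sum over its parts, as in the Dilworth truncation (see~\cite{Narayanan}), and Hoeffding's variance calculation for $U$-statistics~\cite{Hoeffding}.

\subsection*{Organization}
Section~\ref{sec:prelim} contains the definitions and the known results that we use. We prove the lower bounds in Section~\ref{sec:lb} and give the algorithms in Section~\ref{sec:ub}. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $[\ell]=\{1,\dots,\ell\}$. A \emph{lottery} is a probability distribution on vertices, and $\supp(p)$ denotes the support of a lottery $p$. When $k$ is said to be fixed, hidden constants may depend on $k$.

\subsection{Tournaments and Tournament Solutions}

Let $\TT$ be a tournament on $\VV=[n]$. We write $x\succ y$, and say that $x$ \emph{beats} $y$, if the edge between them is directed from $x$ to $y$. The subtournament on $B\subseteq\VV$ is $\TT[B]$. A tournament is \emph{regular} if every vertex has equal in-degree and out-degree. Regular tournaments exist for every odd order.

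Put $g(x,y)=1$ if $x\succ y$, $g(x,y)=-1$ if $y\succ x$, and $g(x,x)=0$. The \emph{margin} of a vertex $x$ against a lottery $p$ is
\[
\mg(x,p)=\sum_{y\in\VV}g(x,y)\,p(y).
\]

\begin{itemize}
\item \textbf{Bipartisan set.} A lottery $p$ is \emph{maximal} if $\mg(x,p)\le0$ for every $x\in\VV$. The bipartisan set $\BP(\TT)$ is the support of the maximal lottery.

\item \textbf{Minimal covering set.} A vertex $x\notin B$ is \emph{covered by the set} $B$ if some $b\in B$ beats $x$ and also beats every vertex of $B$ that $x$ beats. The set $B$ is a \emph{covering set} if it covers every vertex outside it. The minimal covering set $\MC(\TT)$ is the covering set that is contained in all others.
\end{itemize}

The following known facts show in particular that both solutions are well defined; see also~\cite{BBH}.

\begin{lemma}\label{lem:facts}
Let $\TT$ be a tournament.
\begin{enumerate}
\item[(a)] \textup{\cite{LLL,FR}} There is exactly one maximal lottery $p$. It satisfies $\mg(x,p)<0$ for every $x\notin\supp(p)$.
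\item[(b)] \textup{\cite{Dutta,LLL}} There is exactly one inclusion-minimal covering set, and it contains $\BP(\TT)$.
\item[(c)] \textup{\cite{BF}} Let $B\subseteq\MC(\TT)$, and let $U$ be the set of vertices outside $B$ that are not covered by $B$. If $U\neq\emptyset$, then $\MC(\TT[U])\subseteq\MC(\TT)$.
\end{enumerate}
\end{lemma}

\subsection{Query Model}

A query names two distinct vertices and returns the orientation of the edge between them. We count only queries. A deterministic algorithm is charged for its worst input. A \emph{zero-error} randomized algorithm is always correct, and is charged its expected number of queries on its worst input. Under a promise such as $|\BP(\TT)|\le k$, correctness and cost refer only to the tournaments that satisfy the promise. A \emph{completion} of a set of answers is a tournament that agrees with all of them.

\subsection{Eulerian Orientations}

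We use the following consequence of the max-flow min-cut theorem to construct regular completions.

\begin{lemma}[Ford and Fulkerson~\cite{FF}]\label{lem:euler}
Let $G$ be a graph in which every degree is even, and let some of its edges be oriented. Suppose that in every cut, the numbers of oriented edges in the two directions differ by at most the number of unoriented edges. Then the remaining edges can be oriented so that every vertex has equal in-degree and out-degree.
\end{lemma}

\section{Query Complexity Lower Bounds for Small Solutions}\label{sec:lb}

All our lower bounds use the same oracle. Its parameters are a tournament $\TT_0$ on $\VV$ and an integer $d\ge1$. A vertex is \emph{active} as long as it has appeared in fewer than $d$ queries. If exactly one vertex of a queried pair is active when the query is made, then that vertex wins. Otherwise the oracle answers according to $\TT_0$. We may assume that no pair is queried twice.

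\begin{lemma}\label{lem:oracle}
Let $A$ be the set of active vertices after at most $q$ queries. Then $|\VV\setminus A|\le2q/d$. Moreover, every vertex of $\VV$ has at most $d$ known wins over vertices of $A$, and all these wins agree with $\TT_0$.
\end{lemma}

\begin{proof}
Every inactive vertex has appeared in at least $d$ queries, which gives the first claim. Suppose that $x$ was declared to beat $y\in A$. The vertex $y$ was active at that time, so $x$ was active too, and the answer came from $\TT_0$. Finally, $x$ takes part in at most $d$ queries while it is active.
\end{proof}

In each proof below, we suppose that an algorithm needs at most $q$ queries under the promise. We run it against the oracle, interrupting it if it attempts more than $q$ queries. We let $x^*$ be its output vertex, or an arbitrary vertex if there is none. We then construct a completion that satisfies the promise and in which $x^*$ is not a winner. On this completion the algorithm either exceeds $q$ queries or is wrong.

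We begin with a bound that is uniform in $k$.

\begin{theorem}\label{thm:allk}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all odd $k$ with $3\le k\le n/4$. Each of the following tasks requires at least $c\,n^{2-2/(k+1)}$ deterministic queries:
\begin{enumerate}
\item[(a)] finding one vertex of $\BP(\TT)$ under the promise $|\BP(\TT)|\le k$;
\item[(b)] deciding whether $|\BP(\TT)|\le k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $j=(k+1)/2$, $d=\lfloor n^{1-1/j}/100\rfloor$ and $q=\lfloor nd/8\rfloor$, and let $\TT_0$ be arbitrary. We show that for each $\kappa\in\{k,k+2\}$, the answers to at most $q$ queries have a completion whose bipartisan set has size exactly $\kappa$ and avoids $x^*$. This proves both parts.

By Lemma~\ref{lem:oracle}, the set $A'=A\setminus\{x^*\}$ has at least $n/2$ vertices. Let $B$ be a uniformly random subset of $A'$ of size $\kappa$. For any set $D\subseteq A'$ of at most $d$ vertices and any $i\ge1$,
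\begin{equation}\label{eq:hit}
\Pr\bigl[|D\cap B|\ge i\bigr]\le\binom di\Bigl(\frac{2\kappa}{n}\Bigr)^i\le\Bigl(\frac{2e\,d\kappa}{in}\Bigr)^i .
\end{equation}
The same bound holds conditionally on $B$ containing a given vertex outside $D$. We claim that with positive probability:
\begin{enumerate}
\item[(i)] every vertex has at most $(\kappa-1)/2$ known wins over $B$;
\item[(ii)] every vertex of $B$ has been compared with at most $\kappa/4$ vertices of $B$.
\end{enumerate}

For (i), apply \eqref{eq:hit} to the known wins of a vertex over $A'$, with $i=(\kappa+1)/2\ge j$. The failure probability, summed over all vertices, is at most
\[
n\,(4ed/n)^i\le n\,(4e/100)^i\,n^{-i/j}\le4e/100 .
\]
For (ii), apply \eqref{eq:hit} to the vertices of $A'$ that have been compared with a given active vertex, with $i=\lfloor\kappa/4\rfloor+1$. The failure probability is at most
\[
\kappa\,(8ed/n)^i\le4i\,(8e/100)^i\le32e/100 .
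\]
Since $36e<100$, the claim follows. Fix such a set $B$.

We next make $\TT[B]$ regular. The complete graph on $B$ has even degrees. A cut whose smaller side has $s$ vertices contains at least $s\kappa/2$ edges, and by (ii) at most $s\kappa/4$ of them are oriented. Thus Lemma~\ref{lem:euler} applies.

Orient every unqueried edge between $B$ and $\VV\setminus B$ away from $B$, and orient the remaining edges arbitrarily. Against the uniform lottery on $B$, every vertex of $B$ has margin zero. By (i), every other vertex has negative margin. Hence the bipartisan set of this completion is $B$.
\end{proof}

In this proof, a vertex upsets the lottery as soon as it beats half of the support. To approach the exponent $2-1/k$, we use a lottery with unequal weights, and we choose $\TT_0$ so that a vertex can upset it only by beating almost all of the support. We first record what the oracle guarantees when $k$ is fixed.

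\begin{lemma}\label{lem:select}
Fix an integer $j\ge2$ and positive integers $k_1,\dots,k_m$. There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and a suitable $d$. Let $\VV$ be partitioned into classes $\VV_1,\dots,\VV_m$ of size at least $\lfloor n/m\rfloor$, and let $\TT_0$ be arbitrary. After at most $c\,n^{2-1/j}$ queries, and for any vertex $x^*$, there is a set $B\not\ni x^*$ such that:
\begin{enumerate}
\item[(i)] $|B\cap\VV_i|=k_i$ for every $i$, and no pair inside $B$ has been queried;
\item[(ii)] every vertex has at most $j-1$ known wins over $B$, and all of them agree with $\TT_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa=\sum_ik_i$, choose $\varepsilon>0$ with $2^\kappa(2m\varepsilon)^j\le1/2$, and put $d=\lfloor\varepsilon n^{1-1/j}\rfloor$. After at most $nd/(8m)$ queries, every class contains at least $n/(2m)$ active vertices other than $x^*$. For each $i$, draw $k_i$ of those in $\VV_i$ independently and uniformly.

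The probability that two draws coincide or form a queried pair is at most $2\kappa^2m(d+1)/n$, which tends to zero. By Lemma~\ref{lem:oracle}, the probability that some vertex has known wins over $j$ of the draws is at most $n\,2^\kappa(2md/n)^j\le1/2$. Hence some outcome avoids both events. The agreement with $\TT_0$ also follows from Lemma~\ref{lem:oracle}.
\end{proof}

The next lemma provides the pattern that $\TT_0$ will follow between the classes.

\begin{lemma}\label{lem:pattern}
Let $z\ge3$ be odd and let $m=2z^2+z$. There is a tournament $\WW$ on $[m]$ with $z^2-2z$ \emph{heavy}, $z^2+2z$ \emph{ordinary} and $z$ \emph{special} vertices, in which every heavy or ordinary vertex has out-degree $(m-3)/2$ and no special vertex beats a heavy one.
\end{lemma}

\begin{proof}
Each of the three sets has odd size, and we place a regular tournament on it. Let every heavy vertex beat every special vertex, and let every special vertex beat every ordinary vertex.

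Split the heavy vertices into $z$ groups of size $z-2$ and the ordinary vertices into $z$ groups of size $z+2$, both indexed modulo $z$. Heavy group $i$ beats the ordinary groups $i+1,\dots,i+(z-1)/2$ and loses to the other $(z+1)/2$ ordinary groups. The out-degrees of a heavy vertex and of an ordinary vertex are then
\[
\frac{z^2-2z-1}{2}+z+\frac{(z+2)(z-1)}{2}
\qquad\text{and}\qquad
\frac{z^2+2z-1}{2}+\frac{(z-2)(z+1)}{2},
\]
respectively. Both equal $(m-3)/2$.
\end{proof}

We can now prove our main lower bound.

\begin{theorem}\label{thm:fixedk}
There is an absolute constant $C$ such that for every fixed $k\ge27$ there is an integer $j\ge\max\{2,\,k-Ck^{2/3}\}$ with the following property. Any deterministic algorithm that finds one vertex of $\BP(\TT)$ under the promise $|\BP(\TT)|\le k$ makes $\Omega(n^{2-1/j})$ queries.
\end{theorem}

\begin{proof}
Let $z$ be the largest odd integer with $z^3\le k$, and put $m=2z^2+z$. Let $s$ be the largest odd integer for which
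\[
\kappa:=(z^2-2z)+(z^2+3z)s\le k .
\]
We have $s\ge1$ because $m\le z^3$. Put $j=(ms+1)/2$. Then $k-\kappa<2(z^2+3z)$ and $\kappa-j\le z^2+\frac52zs$. Since $z=\Theta(k^{1/3})$ and $s\le k/z^2$, it follows that $k-j=O(k^{2/3})$.

Partition $\VV$ into $m$ classes as evenly as possible, one for each vertex of the tournament $\WW$ of Lemma~\ref{lem:pattern}. Let $\TT_0$ follow $\WW$ between different classes and be arbitrary within each class. Apply Lemma~\ref{lem:select} with $k_i=1$ for the heavy classes and $k_i=s$ for the others. We obtain a set $B\not\ni x^*$ of size $\kappa$, with parts $B_i=B\cap\VV_i$.

No edge inside $B$ is known, so we may orient these edges freely. We make each part regular, and we orient the edges between parts according to a regular tournament on $[m]$. Every unqueried edge between $B$ and $\VV\setminus B$ is directed away from $B$, and the remaining edges are arbitrary.

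Let $p$ give probability $1/m$ to each part, spread uniformly within the part. Every vertex of $B$ has margin zero against $p$. A vertex $x\notin B$ beats only those members of $B$ over which it has a known win, and these wins agree with $\TT_0$. There are two cases.
\begin{itemize}
\item The class of $x$ is heavy or ordinary. Then its wins lie in its own class and in $(m-3)/2$ other classes. Their total probability is at most $(m-1)/(2m)<1/2$.
\item The class of $x$ is special. Then it has no win in a heavy class, so each of its wins has probability $1/(ms)$. Their total probability is at most $(j-1)/(ms)<1/2$.
\end{itemize}
In both cases $\mg(x,p)<0$. Therefore $p$ is maximal and the bipartisan set is $B$.
\end{proof}

The matrix $(g(x,y))$ is a zero-sum game with a unique equilibrium, and each of its entries is determined by at most one edge query. This gives the following consequence, which rules out a deterministic counterpart of the algorithm of~\cite{MBJR}.

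\begin{corollary}\label{cor:games}
For the values of $k$ in Theorems~\ref{thm:allk} and~\ref{thm:fixedk}, the same lower bounds hold for deterministically finding the equilibrium of an $n\times n$ zero-sum game. They hold even if the entries lie in $\{-1,0,1\}$ and the equilibrium is promised to be unique, with support size at most $k$ for each player.
\end{corollary}

We next turn to the minimal covering set.

\begin{theorem}\label{thm:mclb}
Fix $k$ and $j\ge2$. Suppose that some tournament $\HH$ on at most $k$ vertices has the property that for every set of at most $j-1$ vertices, some vertex beats all of them. Then any deterministic algorithm that finds one vertex of $\MC(\TT)$ under the promise $|\MC(\TT)|\le k$ makes $\Omega(n^{2-1/j})$ queries. One may take $j=2$ for $k=3$, and $j=\log_2k-O(\log\log k)$ in general.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:select} with a single class to obtain a set $B\not\ni x^*$ of the same size as $\HH$. Place a copy of $\HH$ on $B$, and direct all unqueried edges between $B$ and $\VV\setminus B$ away from $B$.

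A vertex $x\notin B$ beats a set $D\subseteq B$ of at most $j-1$ vertices. Some $b\in B$ beats all of $D$. Then $b\notin D$, so $b\succ x$, and $x$ is covered by $B$. Hence $B$ is a covering set and $\MC(\TT)\subseteq B$.

For $j=2$, the directed triangle serves as $\HH$. For general $j$, Erd\H{o}s~\cite{Erdos} showed that $\HH$ exists with $O(j^22^j)$ vertices.
\end{proof}

\section{Results for Tournaments with Small Bipartisan Set}\label{sec:ub}

Our algorithms keep a list of lotteries that might still be maximal. A \emph{candidate} is a lottery $p$ with $|\supp(p)|\le k$ that is the maximal lottery of some tournament on $\supp(p)$. There are at most $(n+1)^k2^{k^2}$ candidates. If $|\BP(\TT)|\le k$, then the maximal lottery of $\TT$ is one of them.

A vertex $x$ \emph{refutes} a candidate $p$ if $\mg(x,p)>0$, or if $x\notin\supp(p)$ and $\mg(x,p)=0$. This depends only on the edges between $x$ and $\supp(p)$. By Lemma~\ref{lem:facts}(a), a candidate is the maximal lottery of $\TT$ if and only if no vertex refutes it.

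\begin{lemma}\label{lem:conflict}
Of any two distinct candidates, at least one is refuted by a vertex in the support of the other.
\end{lemma}

\begin{proof}
Suppose that this fails for $p$ and $p'$. By skew-symmetry,
\[
\sum_xp(x)\mg(x,p')+\sum_xp'(x)\mg(x,p)=0 .
\]
No term is positive, so every term is zero. A vertex in only one of the two supports would then refute the other candidate. Hence the supports are the same set $B$, and both lotteries are maximal in $\TT[B]$. This contradicts uniqueness.
\end{proof}

This lemma yields a short randomized algorithm by halving, in the spirit of~\cite{MBJR}. We include it because we need a version that never errs and assumes no promise.

\begin{lemma}\label{lem:random}
There is a zero-error algorithm that finds $\BP(\TT)$ or reports that $|\BP(\TT)|>k$, with $O(nk^2(k+\log n))$ expected queries. The hidden constant is absolute.
\end{lemma}

\begin{proof}
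Start with the list of all candidates. In each round, choose $p$ uniformly from the list and query all edges that touch $\supp(p)$. If no vertex refutes $p$, output its support. Otherwise remove $p$ and every candidate refuted by a vertex of $\supp(p)$. If the list becomes empty, report that $|\BP(\TT)|>k$.

The maximal lottery is never removed, so the answer is correct. By Lemma~\ref{lem:conflict}, each round at least halves the expected size of the list. The expected number of rounds is therefore $O(k\log n+k^2)$, and each round costs at most $nk$ queries.
\end{proof}

When $k\ge\log_2n$, we have $n^{-2/(k+1)}\ge1/4$. Theorem~\ref{thm:allk}(b) and Lemma~\ref{lem:random} thus give the following separation.

\begin{corollary}\label{cor:gap}
Let $k$ be the least odd integer with $k\ge\log_2n$. The total Boolean function that tests whether $|\BP(\TT)|\le k$ has deterministic query complexity $\Theta(n^2)$ and zero-error randomized query complexity $O(n\log^3n)$.
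\end{corollary}

We now turn to deterministic algorithms, and we fix $k$ for the rest of this section. Comparing the candidates in pairs would refute half of them by Lemma~\ref{lem:conflict}, but it could use every edge. Instead, we cut the candidates into pieces and compare random pieces. A vertex that has been compared with many pieces has, at no further cost, been compared with every candidate that can be assembled from them. The difficulty is that the surviving candidates may form a sparse and irregular family, so the way we cut them must depend on the family. The random choices serve only to prove that a good batch of queries exists.

The \emph{shape} of a candidate is the sequence $(p_1,\dots,p_\kappa)$ of its positive probabilities, listed in increasing order of the vertices. There are $O(1)$ shapes. Among the candidates of one shape, we identify a candidate with its support, written as an increasing tuple $B=(B_1,\dots,B_\kappa)$. For $I\subseteq[\kappa]$, let $B_I$ be the projection of $B$ to the coordinates in $I$. For a distribution $\mu$ on tuples, let $\mu_I$ be the corresponding marginal. Put
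\[
\Delta=n^{1-1/k},\qquad\Lambda=(k\log_2n+1)^{2^k}.
\]
We first make all the marginals nearly uniform.

\begin{lemma}\label{lem:regular}
Let $\FF\subseteq\VV^\kappa$ be nonempty, where $\kappa\le k$. There are a subfamily $\FF'$ with $|\FF'|\ge|\FF|/(2\Lambda)$ and positive integers $N_I\le n^{|I|}$ such that the uniform distribution $\mu$ on $\FF'$ satisfies
\begin{equation}\label{eq:regular}
\frac{1}{2^{k+1}N_I}\le\mu_I(B_I)\le\frac{4\Lambda}{N_I}
\qquad\text{for all }B\in\FF'\text{ and }\emptyset\ne I\subseteq[\kappa].
\end{equation}
\end{lemma}

\begin{proof}
For $B\in\FF$, let $\deg_I(B)$ be the number of members of $\FF$ that agree with $B$ on $I$. By the pigeonhole principle, there are powers of two $D_I$ and a subfamily $\FF_1$ of size at least $|\FF|/\Lambda$ on which $D_I\le\deg_I(B)<2D_I$ for every $I$. Let $N_I$ be the number of distinct projections of $\FF_1$ to $I$. Then $N_ID_I\le|\FF|$, so each such projection is shared by at most $2|\FF|/N_I$ members.

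Keep the numbers $N_I$ fixed. As long as some projection to some $I$ is shared by at least one but fewer than $|\FF_1|/(2^{k+1}N_I)$ remaining members of $\FF_1$, delete those members. Each projection is treated at most once, so at most $|\FF_1|/2$ members are deleted. The family $\FF'$ that remains satisfies both inequalities.
\end{proof}

For such a distribution $\mu$, choose a partition $I_1,\dots,I_r$ of $[\kappa]$ into nonempty blocks that minimizes
\[
\prod_{i=1}^r\frac{N_{I_i}}{\Delta}.
\]
For $S\subseteq[r]$, write $I(S)=\bigcup_{i\in S}I_i$. Merging the blocks in $S$ cannot decrease the product, so
\begin{equation}\label{eq:merge}
\prod_{i\in S}N_{I_i}\le N_{I(S)}\,\Delta^{|S|-1}\qquad\text{for all }\emptyset\ne S\subseteq[r].
\end{equation}
Splitting a block into singletons cannot decrease the product either. Thus $N_{I_i}/\Delta\le(n/\Delta)^{|I_i|}$, and
\begin{equation}\label{eq:split}
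\prod_{i=1}^r\max\Bigl\{1,\frac{N_{I_i}}{\Delta}\Bigr\}\le\Bigl(\frac n\Delta\Bigr)^{\kappa}\le n .
\end{equation}

We call $u_{I_i}$ the $i$th \emph{piece} of a tuple $u\in\VV^\kappa$. Let $\nu=\mu_{I_1}\times\dots\times\mu_{I_r}$ be the distribution under which the pieces are independent. A tuple drawn from $\nu$ need not be a candidate, and it may repeat a vertex. For every tuple $u$ we write $\mg(x,u)=\sum_bp_b\,g(x,u_b)$.

The next lemma assembles the pieces of a sample from $\nu$ into a weighted family of candidates. Up to a small error, every vertex has the same total margin against the family as against the sample.

\begin{lemma}\label{lem:assemble}
For every constant $\eta\in(0,1)$ there is an integer $d=O(\Lambda\Delta)$ with the following property. Let $u^1,\dots,u^d$ be independent samples from $\nu$. From these samples alone, one can define weights $w:\FF'\to[0,\infty)$ and a number $\xi\ge0$ such that:
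\begin{enumerate}
\item[(a)] if $w(B)>0$, then every vertex of $B$ occurs in one of the samples;
\item[(b)] $\EB[w(B)]=\mu(B)$ and $\EB[w(B)^2]\le2^{k(k+2)}\,n\,\mu(B)^2$ for every $B\in\FF'$;
\item[(c)] $\EB[\xi]\le\eta$, and for every tournament on $\VV$ and every vertex $x$,
\[
\Bigl|\sum_Bw(B)\mg(x,B)-\frac1d\sum_{t=1}^d\mg(x,u^t)\Bigr|\le\xi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Gamma=4\Lambda\,2^{k(k+1)}$ and $d=\lceil k^22^k\Gamma\Delta/\eta^2\rceil$. The support of $\nu$ contains $\FF'$, and on it we define $L(u)=\mu(u)/\nu(u)$. For $\tau\in[d]^r$, let $u^\tau$ be the tuple whose $i$th piece is taken from $u^{\tau_i}$. Each $u^\tau$ has distribution $\nu$. Define
\[
w(B)=d^{-r}\sum_{\tau\in[d]^r}L(u^\tau)\,\one[u^\tau=B].
\]
Part (a) is immediate.

For (b), let $c_i$ be the number of samples whose $i$th piece is $B_{I_i}$. The $c_i$ are independent binomial variables, and
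\[
w(B)=\mu(B)\prod_{i=1}^r\frac{c_i}{d\,\mu_{I_i}(B_{I_i})}.
\]
Each factor in the product has mean $1$. By \eqref{eq:regular} and $d\ge\Delta$, its second moment is at most
\[
1+\frac1{d\,\mu_{I_i}(B_{I_i})}\le2^{k+2}\max\Bigl\{1,\frac{N_{I_i}}{\Delta}\Bigr\}.
\]
Part (b) now follows from \eqref{eq:split}.

For (c), define
\[
M_{i,t}=d^{-(r-1)}\sum_{\tau:\,\tau_i=t}L(u^\tau),
\qquad
\xi=\sum_{i=1}^r\frac1d\sum_{t=1}^d|M_{i,t}-1| .
\]
The margin is a sum over pieces: $\mg(x,u)=\sum_if_i(u)$, where $f_i(u)=\sum_{b\in I_i}p_b\,g(x,u_b)$ lies in $[-1,1]$ and depends only on the $i$th piece. Hence
\[
\sum_Bw(B)\mg(x,B)=\sum_{i=1}^r\frac1d\sum_{t=1}^dM_{i,t}\,f_i(u^t),
\]
which gives the inequality in (c).

It remains to bound $\EB[\xi]$. For nonempty $S\subseteq[r]$, the conditional expectation of $L$ under $\nu$, given the pieces in $S$, is
\[
L_S(u)=\frac{\mu_{I(S)}(u_{I(S)})}{\prod_{i\in S}\mu_{I_i}(u_{I_i})}.
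\]
By \eqref{eq:regular} and \eqref{eq:merge}, $L_S\le\Gamma\Delta^{|S|-1}$. Since $\EB[L_S]=1$, we get $\EB[L_S^2]\le\Gamma\Delta^{|S|-1}$. If $|S|=1$, then $L_S$ is identically $1$.

If $\tau$ and $\tau'$ agree exactly on the coordinates in $S$, then $\EB[L(u^\tau)L(u^{\tau'})]=\EB[L_S^2]$. Among the pairs with $\tau_i=\tau'_i=t$, the fraction that agree exactly on a given $S\ni i$ is at most $d^{-(|S|-1)}$. Therefore $\EB[M_{i,t}]=1$ and
\[
\EB[M_{i,t}^2]\le1+\sum_{S\ni i,\ |S|\ge2}\Gamma\Bigl(\frac\Delta d\Bigr)^{|S|-1}\le1+\frac{2^k\Gamma\Delta}{d}\le1+\frac{\eta^2}{k^2}.
\]
It follows that $\EB|M_{i,t}-1|\le\eta/k$, and so $\EB[\xi]\le\eta$.
\end{proof}

We now construct the batch of queries. A set of answers \emph{eliminates} a candidate if some vertex refutes it and all edges between that vertex and the support are among the answers.

\begin{lemma}\label{lem:batch}
Let $\FF$ be a family of at least two candidates of the same shape. There is a set of $O(\Lambda\,n^{2-1/k})$ queries, depending only on $\FF$, whose answers in any tournament eliminate $\Omega(|\FF|/\Lambda)$ members of $\FF$.
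\end{lemma}

\begin{proof}
If $|\FF|<4\Lambda$, we query all edges between the supports of two members. By Lemma~\ref{lem:conflict}, this eliminates one of them, which is enough. Assume now that $|\FF|\ge4\Lambda$, and construct $\FF'$, $\mu$ and $\nu$ as above. Then $|\FF'|\ge2$.

Since there are finitely many shapes, there is a constant $\gamma\in(0,1]$ such that every $p_a$, and every nonzero value of $|\sum_a\pm p_a|$, is at least $\gamma$. Thus, if $x$ does not refute a candidate $B$, then
\begin{equation}\label{eq:strict}
\mg(x,B)\le-\gamma\,\one[x\notin B].
\end{equation}
Put $\eta=\gamma^2/12$, take $d$ from Lemma~\ref{lem:assemble}, and let $Q=\lceil nd/\eta\rceil$.

\medskip\noindent\textbf{The queries.}
Draw tuples $u^1,\dots,u^Q,v^1,\dots,v^Q$ independently from $\nu$. For all $t\in[Q]$ and $a,b\in[\kappa]$, query the pair $\{u^t_a,v^t_b\}$ if its two vertices are distinct. This makes at most $k^2Q=O(\Lambda\,n^{2-1/k})$ queries.

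For each $a\in[\kappa]$, sort the indices $t$ by the vertex $u^t_a$, and form as many disjoint \emph{groups} as possible, each consisting of $d$ indices with the same vertex. We do this by a fixed rule that looks only at the tuples $u^t$. At most $nd\le\eta Q$ indices are left over. For a group $G$, let $x_G$ be its common vertex and put $\alpha_G=p_ad/(2Q)$. Let $w_G$ and $\xi_G$ be obtained by applying Lemma~\ref{lem:assemble} to the samples $(v^t)_{t\in G}$.

Form further groups in the same way, with the roles of $u$ and $v$ exchanged. Sums over $G$ range over both sides and all $a$, so that $\sum_G\alpha_G\le1$. By Lemma~\ref{lem:assemble}(a), whenever $w_G(B)>0$, all edges between $x_G$ and $B$ are queried. Define
\[
W(B)=\sum_G\alpha_Gw_G(B),\qquad
H=\sum_{B\in\FF'}\frac{W(B)^2}{\mu(B)},
\]
\[
Z=\sum_G\alpha_G\sum_{B\not\ni x_G}w_G(B),\qquad
X=\sum_G\alpha_G\xi_G .
\]
None of these quantities depends on the tournament.

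\medskip\noindent\textbf{An inequality for every tournament.}
By skew-symmetry,
\[
\frac1{2Q}\sum_{t=1}^Q\sum_{a=1}^\kappa p_a\bigl(\mg(u^t_a,v^t)+\mg(v^t_a,u^t)\bigr)=0 .
\]
The terms with left-over indices contribute at most $\eta$ in absolute value. Applying Lemma~\ref{lem:assemble}(c) to every group, we obtain
\[
\sum_G\alpha_G\sum_Bw_G(B)\mg(x_G,B)\ge-\eta-X .
\]
Let $\RR\subseteq\FF'$ be the set of eliminated candidates. If $B\notin\RR$ and $w_G(B)>0$, then \eqref{eq:strict} applies to $x_G$. If $B\in\RR$, then $\mg(x_G,B)\le1\le2-\gamma\,\one[x_G\notin B]$. The left side above is therefore at most $2\sum_{B\in\RR}W(B)-\gamma Z$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
2\sqrt{\mu(\RR)\,H}\ \ge\ 2\sum_{B\in\RR}W(B)\ \ge\ \gamma Z-\eta-X .
\end{equation}

\medskip\noindent\textbf{Three expectations.}
Fix a side and a coordinate $a$, and condition on the tuples that define the corresponding groups. These groups then use disjoint sets of independent samples from $\nu$. In particular, $\EB[X]\le\eta$.

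By Lemma~\ref{lem:assemble}(b), the conditional expectation of $\sum_{B\not\ni x_G}w_G(B)$ is $\Pr_{B\sim\mu}[x_G\notin B]$. Each single coordinate has the same distribution under $\nu$ as under $\mu$. So, for independent $B,B'\sim\mu$,
\[
\EB[Z]\ge\sum_ap_a\Pr[B'_a\notin B]-\eta\ge\gamma\Pr[B\ne B']-\eta\ge\frac\gamma2-\eta .
\]
Here we used that distinct members of $\FF'$ are distinct sets of the same size, and that $|\FF'|\ge2$. It follows that
\[
\EB[\gamma Z-\eta-X]\ge\frac{\gamma^2}2-3\eta=\frac{\gamma^2}4 .
\]

Finally, $W(B)$ is a convex combination, over the sides and the coordinates, of sums $\frac dQ\sum_Gw_G(B)$. Each such sum has at most $Q/d$ conditionally independent terms. By Lemma~\ref{lem:assemble}(b) and $nd\le Q$, its second moment is at most $h\,\mu(B)^2$, where $h=1+2^{k(k+2)}$. By convexity, $\EB[H]\le h$.

\medskip\noindent\textbf{Fixing the samples.}
These estimates show that some outcome of the sampling satisfies
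\[
\gamma Z-\eta-X-\frac{\gamma^2}{8h}H\ge\frac{\gamma^2}8 .
\]
This condition does not involve the tournament, so we can fix such an outcome before making any query. For every tournament, \eqref{eq:key} then gives
\[
2\sqrt{\mu(\RR)\,H}\ge\frac{\gamma^2}8\Bigl(1+\frac Hh\Bigr)\ge\frac{\gamma^2}4\sqrt{\frac Hh}\,.
\]
The first inequality implies $H>0$. Hence $\mu(\RR)\ge\gamma^4/(64h)$, and $|\RR|=\Omega(|\FF'|)=\Omega(|\FF|/\Lambda)$.
\end{proof}

Repeating this batch gives our main upper bound.

\begin{theorem}\label{thm:upper}
For every fixed $k$, there is a deterministic algorithm that finds $\BP(\TT)$ or reports that $|\BP(\TT)|>k$, using $O\bigl(n^{2-1/k}(\log n)^{2^{k+1}+1}\bigr)$ queries.
\end{theorem}

\begin{proof}
We treat the $O(1)$ shapes one at a time. While at least two candidates of the current shape remain, we make the queries of Lemma~\ref{lem:batch} for the remaining family and discard the eliminated candidates. A suitable batch can be found by exhaustive search, without any query. There are at most $n^k$ candidates of the shape, so at most one remains after $O(\Lambda\log n)$ batches.

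We then test each of the $O(1)$ survivors by querying all edges that touch its support. If one of them is refuted by no vertex, then it is the maximal lottery. Otherwise no candidate is maximal, and so $|\BP(\TT)|>k$. The total number of queries is $O(\Lambda^2n^{2-1/k}\log n)$.
\end{proof}

The procedure of Brandt and Fischer~\cite{BF} transfers this bound to the minimal covering set.

\begin{theorem}\label{thm:mcub}
For every fixed $k$, there is a deterministic algorithm that finds $\MC(\TT)$ under the promise $|\MC(\TT)|\le k$, using $O\bigl(n^{2-1/k}(\log n)^{2^{k+1}+1}\bigr)$ queries.
\end{theorem}

\begin{proof}
We maintain a set $B\subseteq\MC(\TT)$, starting with $B=\BP(\TT)$. By querying the edges that touch $B$, we find the set $U$ of vertices outside $B$ that are not covered by $B$. If $U$ is empty, then $B$ is a covering set, and so $B=\MC(\TT)$. Otherwise we add $\BP(\TT[U])$ to $B$ and repeat.

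By Lemma~\ref{lem:facts}(b) and (c), every bipartisan set computed in this process lies in $\MC(\TT)$. It therefore has at most $k$ vertices, and Theorem~\ref{thm:upper} finds it. There are at most $k$ iterations.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:con}

A small top cycle makes the winners of a tournament cheap to find deterministically. We have shown that a small bipartisan set or minimal covering set does not give a nearly linear deterministic algorithm, even when it has only three vertices. For bipartisan sets of constant size $k$, Theorems~\ref{thm:fixedk} and~\ref{thm:upper} place the deterministic exponent at $2-1/k-O(k^{-4/3})$. At logarithmic size, the advantage of zero-error randomization is, up to logarithmic factors, as large as it can be for a total Boolean function.

Several questions remain open. We have not determined the exact exponent for any particular $k\ge3$; for $k=3$ it lies between $3/2$ and $5/3$. For the minimal covering set the gap is much wider, since the saving in the exponent lies between $1/k$ and roughly $1/\log_2k$. Our deterministic algorithm chooses its batches by exhaustive search, and we do not know whether its query bound can be matched in running time. Finally, that algorithm relies on there being finitely many shapes. It would be interesting to know whether $n^{2-\Omega(1/k)}$ deterministic queries also suffice for zero-sum games with arbitrary real payoffs and a unique equilibrium of support size $k$.

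\end{document}
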